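# Joint Sampling and Compression with Integer Codeword Lengths: The Age-Distortion Tradeoff at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a status update system in which samples of an i.i.d. analog source are scalar-quantized, encoded and sent over a noiseless binary link. Li and Zhang found the minimum age of information (AoI) as the mean-squared distortion $D$ vanishes, with codeword lengths relaxed to real numbers. We solve the unrelaxed problem up to $o(1)$. The source needs only a density with finite differential entropy $h$, and a tail condition without which the AoI is infinite. With $R=h-\frac12\log_2(12D)$, the minimum AoI is $\frac32(R+\Phi)+o(1)$, where $\Phi$ is an explicit periodic function of $\log D$. The worst-case asymptotic cost of integer lengths is $0.08638\ldots$, compared with the earlier bound of $5/2$. With integer lengths, uniform quantization is asymptotically optimal for none of these sources. For bounded densities with a finite moment and a Hölder modulus in $L^1$, we also expand the relaxed optimum up to $O(R^{-3})$. In that problem uniform quantization loses $V/(6R^2\ln 2)+O(R^{-3})$, where $V$ is the varentropy of the source.

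## I. Introduction

A monitor that receives analog measurements over a digital link faces a conflict: a finer description takes longer to send, so it is older on arrival. The sampler, quantizer and code all affect this balance. A real link also carries whole bits, and a design that is best for fractional codeword lengths need not be best among binary codes.

Freshness is commonly measured by the AoI [3]. Optimal waiting between updates was studied in [4]. For discrete sources, Mayekar, Parag and Tyagi [5] showed that Shannon codes for a tilted distribution minimize the age up to a constant gap. Other models of age and distortion appear in [6], [7]. The closest work is that of Li and Zhang [1] (see also [2]; our comparisons refer to [1]). They consider differentiable densities of bounded support and real-valued lengths. Their main theorem states that zero-wait sampling, uniform quantization and an AoI-optimal code come within $o(1)$ of the optimum, which is $\frac32R+o(1)$. For integer lengths they bound the additional age by $5/2$.

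In this paper, we keep the model of [1] and restore the integer constraint. We draw on two lines of work. The first is entropy-constrained quantization, where the uniform quantizer is asymptotically optimal [8], [9]. Our converse borrows the use of an auxiliary density and a piecewise-constant approximation from Koch and Vazquez-Vilar [9], and our tail condition is a second-moment analogue of the one in [10]. The second is the redundancy of Huffman codes [11]–[14]. Threshold rounding of ideal lengths, oscillating redundancy, and the binary constants $0.0861$ and $0.0288$ come from that literature. The new step is to show that optimizing the cells together with the code changes the base of the Kraft inequality from $2$ to $2^{2/3}$.

Our contributions are the following.

- For every density with finite differential entropy that meets the tail condition, we determine the minimum AoI with integer lengths up to $o(1)$. We do so for arbitrary quantizers and for uniform ones.
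- For these sources we obtain the sharp worst-case cost of integer lengths. We also show that the optimality of uniform quantization in [1] does not survive the integer constraint.
- Under boundedness, moment and $L^1$-Hölder assumptions, we find two further terms of the relaxed optimum. If moreover $f(X)$ has no atoms, where $f$ is the density, we find one further term of the integer optimum.

Section II sets up the problem. Section III states the results and proves the main theorem. Section IV evaluates two examples, and Section V concludes. The remaining proofs are in the appendices.

## II. System Model

Samples are generated at will and are i.i.d. copies of $X$, which has pdf $f$. The channel delivers one bit per unit time, and the transmitter knows when it is idle. Logarithms are binary unless marked otherwise. Put

$$p(x)=P(\lfloor X\rfloor=\lfloor x\rfloor),\qquad \omega(r)=\sup_{|u|\le r}\int|f(x+u)-f(x)|\,dx .$$

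For every pdf, $\omega(r)\to0$ as $r\to0$. We use two conditions.

*Condition 1:* $E|\log f(X)|<\infty$ and $E[\log^2p(X)]<\infty$.

*Condition 2:* $f$ is bounded, and for some $\alpha>0$ we have $E|X|^\alpha<\infty$ and $\omega(r)=O(r^\alpha)$.

Every source allowed in [1] satisfies Condition 1. Condition 2 implies Condition 1 (Appendix D). It covers the Gaussian, exponential and Cauchy densities, and every density that is supported on a bounded interval and Lipschitz there.

### A. Age-based Sampling

The age is the time elapsed since the latest delivered sample was taken, and the AoI is its long-run average. After sending a codeword of length $L$, the sampler waits for a time $Z=Z(L)\ge0$. As in [1], [4], the objective is

$$\mathrm{AoI}=\frac{E[(L+Z)^2]}{2E[L+Z]}+E[L],\tag{1}$$

taken to be infinite if the numerator is infinite. Jensen's inequality gives

$$\mathrm{AoI}\ge\tfrac32E[L].\tag{2}$$

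For the zero-wait sampler $Z=0$,

$$\mathrm{AoI}=\tfrac32E[L]+\frac{\operatorname{Var}L}{2E[L]}.\tag{3}$$

### B. Age-based Compression

A quantizer $Q$ has countably many disjoint measurable cells $A_i$ of total probability one, with representation points $c_i$. It is *uniform* if its cells are intervals of one equally spaced grid. The step, offset and representation points are arbitrary. The encoder assigns length $l_i>0$ to $A_i$, so $L=l_i$ when $X\in A_i$. The same compressor is used for all samples. It is *feasible* if

$$\sum_i2^{-l_i}\le1,\qquad E[(X-Q(X))^2]\le D.\tag{4}$$

Integer lengths that satisfy the first inequality are exactly those of binary prefix-free codes.

### C. Overall Optimization Problem

Let $b_*=2^{2/3}$. Write $\mathcal Q_{b_*}$ for the class of **all** quantizers and $\mathcal Q_2$ for the class of **uniform** quantizers. Lemma 2 explains the indices. Throughout, $b\in\{b_*,2\}$.

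Let $\mathrm{AoI}^{\mathbb Z}_b(D)$ be the infimum of (1) over samplers and feasible compressors with $Q\in\mathcal Q_b$ and integer lengths. Let $\mathrm{AoI}^{\mathbb R}_b(D)$ be the same infimum with real lengths. The problem of practical interest is $\mathrm{AoI}^{\mathbb Z}_{b_*}$, while [1, Theorem 1] concerns $\mathrm{AoI}^{\mathbb R}_2-\mathrm{AoI}^{\mathbb R}_{b_*}$.

### D. Preliminaries

With $h(X)=-E[\log f(X)]$, set

$$\delta=\sqrt{12D},\qquad W=-\log(\delta f(X)),\qquad R=E[W]=h(X)-\log\delta .$$

Thus $W$ is the ideal codeword length for cells of width $\delta$. Constants in $O(\cdot)$ may depend on $f$, but not on $D$ or on the policy.

Let $f_r$ be obtained by averaging $f$ over each interval $J$ of a grid of step $r$. The grid is $r\mathbb Z$ unless stated otherwise. Then

$$\|f-f_r\|_1\le2\omega(r),\qquad P(X\in J)\le\omega(r).\tag{5}$$

The first bound follows from $|f(x)-f_r(x)|\le r^{-1}\int_{-r}^r|f(x)-f(x+u)|\,du$. The second follows from $\int_x^{x+r}f=\int_{-\infty}^x(f(y+r)-f(y))\,dy$.

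The function

$$\xi_b(u)=\frac{b-b^{1-u}}{b-1}-u,\qquad u\in\mathbb R,$$

is strictly concave and vanishes at $0$ and $1$. For both values of $b$, its slopes at these two points have absolute value in $[\frac15,1]$. Let $\chi_b$ be the function of period one that equals $\xi_b$ on $[0,1]$, and let $\gamma_b=\chi_b-\xi_b$. Then $\gamma_b=0$ on $[0,1]$, and concavity gives

$$\gamma_b(u)\ge\tfrac15\operatorname{dist}(u,[0,1]).\tag{6}$$

**Definition 1.** For a real random variable $U$, let

$$\Psi_b(U)=\max_{0\le s\le1}\big\{\chi_b(s)-E[\chi_b(s-U)]\big\}.$$

The *integer penalty* of the source is $\Phi_b(D)=\Psi_b(W)$.

Since $\chi_b$ is 1-Lipschitz with values in $[0,1]$,

$$|\Psi_b(U)-\Psi_b(U')|\le E[\min\{1,|U-U'|\}].\tag{7}$$

The next lemma identifies $\Psi_b(U)$ as the least mean cost of rounding $U$ to integers under a Kraft constraint in base $b$.

**Lemma 1.** There is $s\in[0,1]$ such that $Y^-=\lceil U-s\rceil-U$ and $Y^+=\lfloor U-s\rfloor+1-U$ satisfy

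$$E[b^{-Y^+}]\le1\le E[b^{-Y^-}].\tag{8}$$

Fix any such $s$ and put $\lambda_s=b^{1-s}/(b-1)$. Every integrable $Y$ with $Y+U\in\mathbb Z$ and $E[b^{-Y}]<\infty$ satisfies

$$E[Y]=\Psi_b(U)+\lambda_s\big(1-E[b^{-Y}]\big)+E[\gamma_b(Y+s)].\tag{9}$$

Some randomized choice $Y^\circ$ between $Y^-$ and $Y^+$ has $E[b^{-Y^\circ}]=1$ and $E[Y^\circ]=\Psi_b(U)$.

*Proof:* See Appendix A. ∎

## III. Main Results

**Theorem 1.** Under Condition 1, for $b\in\{b_*,2\}$ and $D\to0$,

$$\mathrm{AoI}^{\mathbb Z}_b(D)=\tfrac32\big(R+\Phi_b(D)\big)+o(1),\tag{10}$$

$$\mathrm{AoI}^{\mathbb R}_b(D)=\tfrac32R+o(1).\tag{11}$$

Both are attained by the zero-wait sampler and quantizers with interval cells. If instead $E[\log^2p(X)]=\infty$, then every policy with finite distortion has infinite AoI.

*Remark 1.* Equation (11) extends [1, Theorem 1] to sources with no smoothness and unbounded support. Equation (10) solves the problem that [1] relaxes. The proof also shows that the least expected length of a prefix-coded scalar quantizer is $R+\Phi_{b_*}(D)+o(1)$ under Condition 1. This is an integer counterpart of the Gish–Pierce formula [8].

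To describe the penalty, define

$$\sigma_b=\max\chi_b=\frac1{b-1}-\frac1{\ln b}+\log_b\frac{b-1}{\ln b},\qquad \mu_b=\log_b\frac{b-1}{\ln b}-\frac12 .$$

Numerically, $\sigma_{b_*}\approx0.05759$, $\mu_{b_*}\approx0.01922$, $\sigma_2\approx0.08607$ and $\mu_2\approx0.02877$.

**Theorem 2.** For every pdf, $\Phi_b$ is a continuous function of $\log\delta$ with period one, and the following hold.

1. $0\le\Phi_b\le\sigma_b$. For $X$ uniform on $[0,1]$, $\Phi_b(D)=\chi_b(-\log\delta)$.
2. The mean of $\Phi_b$ over a period of $\log\delta$ is at least $\mu_b$.
3. $\Phi_{b_*}\le\frac45\Phi_2$.
4. $\min\Phi_2>0$ unless $\log f(X)$ is almost surely constant modulo one.

Combining the two theorems gives the following.

**Corollary 1.** Under Condition 1,

$$0.0288<\tfrac32\mu_{b_*}\le\limsup_{D\to0}\big[\mathrm{AoI}^{\mathbb Z}_{b_*}-\mathrm{AoI}^{\mathbb R}_{b_*}\big]\le\tfrac32\sigma_{b_*}=0.08638\ldots,$$

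and the uniform source attains the upper bound. Moreover,

$$\limsup_{D\to0}\big[\mathrm{AoI}^{\mathbb Z}_2-\mathrm{AoI}^{\mathbb Z}_{b_*}\big]\ge\tfrac3{10}\mu_2>0.0086 .$$

The lower limit of this last difference is also positive, unless $\log f(X)$ is almost surely constant modulo one.

*Remark 2.* With integer lengths, the loss of uniform quantization therefore does not tend to zero for any source satisfying Condition 1. This holds even when its step, offset, code and sampler are all optimized.

For the higher-order terms, let $V=\operatorname{Var}(\log f(X))$. If $f(X)$ has no atoms, take $s$ from Lemma 1 with $U=W$ and put

$$L^\circ=\lceil W-s\rceil,\qquad V_b(D)=\operatorname{Var}L^\circ .$$

In this case (8) holds with equality. By monotonicity in $s$, all admissible $s$ give the same $L^\circ$ almost surely.

**Theorem 3.** Under Condition 2, for $b\in\{b_*,2\}$ and $D\to0$,

$$\mathrm{AoI}^{\mathbb R}_b(D)=\frac32R+\frac V{2R}-\frac V{3R^2\ln b}+O(R^{-3}),\tag{12}$$

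and the error in (10) is $O(1/R)$. If also $f(X)$ has no atoms, then

$$\mathrm{AoI}^{\mathbb Z}_b(D)=\frac32\big(R+\Phi_b(D)\big)+\frac{V_b(D)}{2R}+o(1/R).\tag{13}$$

*Remark 3.* Under Condition 2, the difference that [1, Theorem 1] shows to vanish is

$$\mathrm{AoI}^{\mathbb R}_2-\mathrm{AoI}^{\mathbb R}_{b_*}=\frac V{6R^2\ln2}+O(R^{-3}).$$

The proof of Theorem 1 has three steps. We first show that the excess length $Y=L-W$ of any feasible compressor nearly satisfies $E[b^{-Y}]\le1$. We then build a compressor from any piecewise-constant excess in $[-1,1]$ that obeys this constraint. Finally we optimize the excess with Lemma 1. Theorems 2 and 3 are proved in Appendices E and F.

### A. A Kraft Inequality for the Compressor

Here is the motivation for the base $b_*$. Suppose the cell containing $X$ has width $u\delta$ and $f$ is nearly constant on it. Then (4) reads $E[2^{-Y}/u]\le1$ and $E[u^2]\le1$. Hölder's inequality eliminates $u$ and gives $E[2^{-2Y/3}]\le1$. A uniform quantizer with $u=1$ keeps base $2$. The next lemma is the rigorous statement, and it needs no regularity of $f$ or of the cells.

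**Lemma 2.** Let $\varepsilon=(\omega(\sqrt\delta)+\sqrt\delta)^{1/5}$. For all sufficiently small $D$ and every feasible compressor with $Q\in\mathcal Q_b$, the excess $Y=L-W$ satisfies

$$E[2^{-Y/2}]\le2.\tag{14}$$

Furthermore, there is $\hat Y$ with $\hat Y-Y\in\{0,1,2,\dots\}$ such that

$$\|\hat Y-Y\|_2=O(\varepsilon),\qquad E[b^{-\hat Y}]\le1+O(\varepsilon).\tag{15}$$

*Proof:* See Appendix B. ∎

### B. A Compressor with Prescribed Lengths

For an integer $n\ge4$, define

$$\delta_0=\delta\big[(1-2/n)^{-2}+48\,\omega(n\delta)\big]^{-1/2},\qquad r=n\delta_0,\qquad W_0=-\log(\delta_0f_r(X)).$$

Let $J_k=[kr,(k+1)r)$ and $P_k=P(X\in J_k)$. Intervals with $P_k=0$ are discarded.

**Lemma 3.** Let $Y_0$ take a constant value $y_k\in[-1,1]$ on each event $\{X\in J_k\}$, and suppose $E[b^{-Y_0}]\le1$. Divide $J_k$ into $N_k=\lfloor n(2/b)^{y_k}\rfloor$ equal cells, represent each by its midpoint, and use the lengths $L=W_0+Y_0$. This compressor is feasible, and its quantizer belongs to $\mathcal Q_b$.

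*Proof:* See Appendix C. ∎

**Lemma 4.** As $r\to0$, $\log f_r(X)\to\log f(X)$ in probability. In addition:

1. Under Condition 1, $\limsup E[-\log f_r(X)]\le h(X)$ and $E[\log^2f_r(X)]=O(\log^2r)$.
2. Under Condition 2, each absolute moment of $\log f(X)$ and of $\log f_r(X)$ is bounded uniformly in $r\le1$. Also, $\|\log f_r(X)-\log f(X)\|_2=O(r^c)$ for some $c>0$.

*Proof:* See Appendix D. ∎

### C. Asymptotically Optimal Joint Policy

*Proof of Theorem 1:* **Converse.** Consider a feasible policy with finite AoI. By (2) and Lemma 2,

$$\mathrm{AoI}\ge\tfrac32E[L]\ge\tfrac32\big(R+E[\hat Y]\big)-O(\varepsilon).$$

Jensen's inequality and (15) give $E[\hat Y]\ge-O(\varepsilon)$. If the lengths are integers, then $\hat Y+W\in\mathbb Z$, and (9) gives $E[\hat Y]\ge\Phi_b(D)-O(\varepsilon)$. Hence

$$E[L]\ge R-O(\varepsilon)\ \text{ (real)},\qquad E[L]\ge R+\Phi_b(D)-O(\varepsilon)\ \text{ (integer)}.\tag{16}$$

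Since $\varepsilon\to0$, both lower bounds follow.

**Achievability.** Take $n=\lceil1/(R\delta)\rceil$, so that $\delta_0/\delta\to1$ and $r\sim1/R$. For real lengths, use Lemma 3 with $Y_0=0$.

For integer lengths, apply Lemma 1 to $U=W_0$. The variables $Y^\pm$ lie in $[-s,1-s]$ and are constant on each $J_k$. They differ only on intervals where $Y^-=-s$ and $Y^+=1-s$.

Start from $Y_0=Y^-$ and switch these intervals to $Y^+$ one at a time. Stop as soon as $E[b^{-Y_0}]\le1$. If this never happens, switch all of them, in which case (8) gives $E[b^{-Y_0}]=1$. Switching $J_k$ lowers the expectation by $P_k/\lambda_s$. So by (5),

$$0\le\lambda_s(1-E[b^{-Y_0}])\le\omega(r).$$

Lemma 3 now gives a feasible compressor with integer lengths. By (9) and (7),

$$E[L]\le E[W_0]+\Phi_b(D)+E[\min\{1,|W_0-W|\}]+\omega(r).\tag{17}$$

By Lemma 4, $E[W_0]\le R+o(1)$, and the last two terms of (17) vanish. In both the real and the integer case, $\operatorname{Var}L=O(\log^2R)$ and $E[L]\sim R$. Substituting in (3) proves the upper bounds.

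**Necessity of the tail condition.** Suppose a policy has finite distortion and finite AoI, so that $E[L^2]<\infty$. For $j\in\mathbb Z$, put

$$q(j)=\sum_i\frac{2^{-l_i}}{4(1+|j-\lfloor c_i\rfloor|)^2}.$$

Then $\sum_jq(j)\le1$, and

$$-\log q(\lfloor X\rfloor)\le L+2+2\log(2+|X-Q(X)|).$$

The right side is square integrable. Also $P\big(p(X)<2^{-t}q(\lfloor X\rfloor)\big)\le2^{-t}$ for $t\ge0$. Hence the nonnegative variable $-\log p(X)$ is square integrable. ∎

## IV. Numerical Results

We evaluate the age penalty $\frac32\Phi_b$ for two sources. The values come from closed forms and are not used in any proof.

For the uniform source on $[0,1]$, Theorem 2 gives the following.

| Fractional part of $-\log\delta$ | 0 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| All quantizers | 0 | 0.067 | 0.086 | 0.062 |
| Uniform quantizers | 0 | 0.102 | 0.129 | 0.091 |

For the unit exponential source, $T=W+\log\delta$ has $P(T>t)=2^{-t}$. Write $L^\circ=m+\lceil T-\theta\rceil$ with $m\in\mathbb Z$ and $\theta\in[0,1)$. Equality in (8) gives

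$$\Phi_b=\log_b\kappa_b(\theta)+2^{1-\theta}-\log e,\qquad \kappa_b(\theta)=E\big[b^{T-\lceil T-\theta\rceil}\big].$$

Summing geometric series yields

$$\kappa_2(\theta)=(1+\theta)\ln2,\qquad \kappa_{b_*}(\theta)=3\big[1-(2-2^{1/3})2^{-\theta/3}\big].$$

The case $b=2$ is the known limiting redundancy of optimal codes for geometric distributions [14]. The age penalty ranges over about $[0.025,0.033]$ for the joint design and about $[0.038,0.049]$ for uniform quantizers.

## V. Conclusion

Under Condition 1, the minimum AoI with binary prefix-free codes is $\frac32(R+\Phi_{b_*})+o(1)$. Zero-wait sampling remains asymptotically optimal, but uniform quantization does not. The optimal construction narrows the cells where lengths are rounded up and widens them where lengths are rounded down. Under Condition 2, the same change of base also gives the $R^{-2}$ term of the loss of uniform quantization with real lengths.

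## Appendix A: Proof of Lemma 1

As a function of $s$, $E[b^{-Y^-}]$ is nondecreasing and right-continuous, with left limit $E[b^{-Y^+}]$. It is at least one at $s=1$. Take the least $s\in[0,1]$ at which it is at least one. If $s>0$, the left limit gives (8). If $s=0$, then $Y^+>0$ gives (8).

For any $s'\in[0,1]$, direct calculation shows that

$$Y+\lambda_{s'}(b^{-Y}-1)=\xi_b(s')-\xi_b(Y+s').$$

If $Y+U\in\mathbb Z$, the right side equals

$$\chi_b(s')-\chi_b(s'-U)+\gamma_b(Y+s').\tag{18}$$

Let $s$ satisfy (8). Choose between $Y^-$ and $Y^+$ with an independent coin, biased so that the result $Y^\circ$ has $E[b^{-Y^\circ}]=1$. Taking expectations in (18) gives

$$E[Y^\circ]\ge\chi_b(s')-E[\chi_b(s'-U)]\quad\text{for all }s'\in[0,1].$$

Equality holds at $s'=s$, because $Y^\circ+s\in[0,1]$. So $s$ attains the maximum in Definition 1, and $E[Y^\circ]=\Psi_b(U)$. Taking expectations for a general $Y$ with $s'=s$ gives (9). ∎

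## Appendix B: Proof of Lemma 2

**Exponential moment.** Let $k(u)=1/(\pi(1+u^2))$ and $\eta=(X-Q(X))/\delta$. Since $2^{-Y}=2^{-L}/(\delta f(X))$,

$$E[2^{-Y}k(\eta)]\le\sum_i2^{-l_i}\int k\Big(\frac{x-c_i}\delta\Big)\frac{dx}\delta\le1 .$$

Also $E[1/k(\eta)]\le13\pi/12<4$. The Cauchy–Schwarz inequality gives (14).

**Truncation.** Define $t>0$ by $2^t=\varepsilon^{-4}$. Put $v=-t-Y$ and $\hat Y=Y+\max\{0,\lceil v\rceil\}$. Then $\hat Y\ge\max\{Y,-t\}$, and for an absolute constant $C$,

$$(\hat Y-Y)^2\le(1+v)^2\,\mathbf 1\{v>0\}\le C\,2^{v/2}.$$

By (14), $E[(\hat Y-Y)^2]\le2C\,2^{-t/2}=2C\varepsilon^2$. It remains to bound $E[b^{-\hat Y}]$.

**Arbitrary quantizers.** Let $K=b_*^t$, $\rho=\sqrt\delta$ and $g=f_\rho$. For $x\in A_i$ with $g(x)>0$, define

$$T(x)=\min\Big\{K,\Big(\frac{2^{-l_i}}{\delta g(x)}\Big)^{2/3}\Big\},\qquad \varphi(x)=\Big(\frac{\delta^2T(x)}4-(x-c_i)^2\Big)_+ .$$

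Set $\varphi=0$ elsewhere. Since $0\le\varphi\le K\delta^2/4$,

$$\frac{\delta^2}4E[T(X)]\le D+E[\varphi(X)]\le\frac{\delta^2}{12}+\int\varphi g+\frac{K\delta^2}4\|f-g\|_1.\tag{19}$$

The points within distance $\sqrt K\delta/2$ of $\rho\mathbb Z$ have $g$-measure at most $\sqrt K\delta/\rho$. Consider any other $x\in A_i$ with $\varphi(x)>0$. It satisfies $|x-c_i|<\sqrt K\delta/2$, so it lies in the same grid interval as $c_i$. Thus $g(x)=g(c_i)$, and

$$\varphi(x)\le\big(a_i^2-(x-c_i)^2\big)_+,\qquad a_i=\frac\delta2\Big(\frac{2^{-l_i}}{\delta g(c_i)}\Big)^{1/3}.$$

These points of $A_i$ contribute at most $\frac43g(c_i)a_i^3=\delta^22^{-l_i}/6$ to $\int\varphi g$. Summing with the Kraft inequality,

$$\int\varphi g\le\frac{\delta^2}6+\frac{K\delta^2}4\cdot\frac{\sqrt K\delta}\rho .$$

So (19) gives $E[T(X)]\le1+K(\|f-g\|_1+\sqrt K\delta/\rho)$.

To pass from $g$ to $f$, note that almost surely

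$$b_*^{-\hat Y}\le\min\{K,b_*^{-Y}\}\le T(X)+K\Big(\frac{g(X)}{f(X)}-1\Big)_+ .$$

The last term has mean at most $K\|f-g\|_1$. Using (5) and $K\le K^{3/2}=2^t$,

$$E[b_*^{-\hat Y}]\le1+4\cdot2^t\big(\omega(\sqrt\delta)+\sqrt\delta\big)=1+4\varepsilon .$$

**Uniform quantizers.** Let $\Delta$ be the step. We first show that $\Delta<6\delta$ for small $D$. The set $B=\{x:|x-Q(x)|\le\delta\}$ has probability at least $11/12$, by Markov's inequality. Two points of $B$ in the same cell are at most $2\delta$ apart. If $\Delta\ge6\delta$, the points $x$, $x-3\delta$, $x-6\delta$ cannot lie in three different cells. So no point belongs to all of $B$, $B+3\delta$ and $B+6\delta$. This gives $3(11/12-\omega(6\delta))\le2$, which is false for small $D$.

Moving each $c_i$ to the nearest point of its closed cell does not increase the distortion, and makes every squared error at most $\Delta^2$. Under the density obtained by averaging $f$ over the cells, the distortion is at least $\Delta^2/12$. By (5), $D\ge\Delta^2/12-2\Delta^2\omega(\Delta)$. Therefore

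$$E[2^{-\hat Y}]\le E[2^{-Y}]\le\frac\Delta\delta\sum_i2^{-l_i}\le\big(1-24\,\omega(6\delta)\big)^{-1/2}=1+O(\varepsilon).\qquad∎$$

## Appendix C: Proof of Lemma 3

On $J_k$ the length is $\ell_k=\log(n/P_k)+y_k\ge1$. The Kraft sum is

$$\sum_kN_k2^{-\ell_k}\le\sum_kP_kb^{-y_k}\le1 .$$

Let $\Delta_k=r/N_k$ be the cell width on $J_k$. For $b=2$ we have $\Delta_k=\delta_0$, so the quantizer is uniform. For $b=b_*$ we have $N_k\ge n2^{y_k/3}(1-2/n)$, and hence $\Delta_k^2\le\delta_0^2\,b_*^{-y_k}(1-2/n)^{-2}$. In both cases,

$$\sum_kP_k\Delta_k^2\le\delta_0^2(1-2/n)^{-2},\qquad \Delta_k^2/4\le2\delta_0^2 .$$

Under $f_r$ the distortion equals $\sum_kP_k\Delta_k^2/12$. Replacing $f_r$ by $f$ adds at most $2\delta_0^2\|f-f_r\|_1\le4\delta_0^2\omega(r)$. Since $r\le n\delta$,

$$12\,E[(X-Q(X))^2]\le\delta_0^2\big[(1-2/n)^{-2}+48\,\omega(n\delta)\big]=12D.\qquad∎$$

## Appendix D: Proof of Lemma 4

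Let $N=\log f_r(X)-\log f(X)$ and $0<v\le1$. If $|N|>v$, then $|f_r(X)-f(X)|\ge vf(X)/2$. By (5),

$$P(|N|>v)\le4\omega(r)/v,\tag{20}$$

which proves convergence in probability.

*Part 1.* For $r\le1$, each interval $[j,j+1)$ meets at most $3/r$ grid intervals. Summing over $j$ gives

$$P\big(f_r(X)<2^{-t}p(X)\big)\le3\cdot2^{-t}.$$

So $(-\log f_r(X))_+$ is bounded in $L^2$, uniformly in $r$. Together with $f_r\le1/r$, this gives the second-moment bound. Uniform integrability of the positive parts of $-\log f_r(X)$, and Fatou's lemma for the negative parts, give $\limsup E[-\log f_r(X)]\le h(X)$.

*Part 2.* Let $q$ be $f$, or $f_r$ with $r\le1$. Then $q\le\sup f$, and for $t\ge0$,

$$P(q(X)<2^{-t})\le P(|X|>2^{t/2})+2(2^{t/2}+1)2^{-t}.$$

The right side decays exponentially in $t$, which bounds all the moments. Since $f_1=p$, this also shows that Condition 2 implies Condition 1. Finally, (20) gives

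$$E[N^2]\le v^2+\|N\|_4^2\,\big(4\omega(r)/v\big)^{1/2}.$$

Take $v=r^{\alpha/2}$. ∎

## Appendix E: Proof of Theorem 2

Continuity follows from (7), and periodicity from that of $\chi_b$. Let $u_b$ be the unique maximizer of $\chi_b$ in $[0,1]$. Taking $s=u_b$ in Definition 1 and using $0\le\chi_b\le\sigma_b$ gives

$$0\le\sigma_b-E[\chi_b(u_b-W)]\le\Phi_b\le\sigma_b.\tag{21}$$

*Part 1.* The bounds are in (21). For the uniform source, $W=-\log\delta$ is constant, and its fractional part $s$ satisfies (8). By Appendix A this $s$ is a maximizer, so $\Phi_b=\chi_b(W)$.

*Part 2.* Average (21) over a period and use

$$\int_0^1\chi_b=\frac b{b-1}-\frac1{\ln b}-\frac12=\sigma_b-\mu_b .$$

*Part 3.* Consider

$$H(y)=\tfrac13+\tfrac23\,2^{-y}-b_*^{-y}-\tfrac18\Big(y+\frac{2^{-y}-1}{\ln2}\Big).$$

We have $H(0)=H'(0)=0$ and

$$H''(y)=2^{-y}\ln2\,\Big[\big(\tfrac23-\tfrac49\,2^{y/3}\big)\ln2-\tfrac18\Big].$$

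The bracket is decreasing and is positive at $0$. So $H$ is convex up to some positive point and concave beyond it. Since $H(1)=0.0018\ldots>0$, it follows that $H\ge0$ on $(-\infty,1]$.

Take $Y^\circ$ from Lemma 1 with $b=2$ and $U=W$. It satisfies $|Y^\circ|\le1$, $E[2^{-Y^\circ}]=1$ and $E[Y^\circ]=\Phi_2$. Thus $E[H(Y^\circ)]\ge0$ reads $1-E[b_*^{-Y^\circ}]\ge\Phi_2/8$. Now apply (9) in base $b_*$ to $Y^\circ$. Since $\lambda_s\ge1/(b_*-1)>8/5$, we get $\Phi_2\ge\Phi_{b_*}+\Phi_2/5$.

*Part 4.* If $\Phi_2(D)=0$ for some $D$, then (21) forces $\chi_2(u_2-W)=\sigma_2$ almost surely. Hence $W\in\mathbb Z$ almost surely, and $\log f(X)$ is constant modulo one. ∎

## Appendix F: Proof of Theorem 3

Call a quantity *negligible* if it is $O(\delta^c)$ for some $c>0$. Such a quantity is $O(R^{-k})$ for every $k$. Take $n=\lceil\delta^{-1/2}\rceil$ in Section III-B. By Condition 2 and Lemma 4, the quantities $\varepsilon$, $\omega(r)$ and $\|W_0-W\|_2$ are negligible.

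Put $G=W-R$, $G_0=W_0-E[W_0]$ and $\beta=\ln b$. Both $G$ and $G_0$ have bounded moments of every order. Both are bounded below by a constant, because $f$ is bounded.

**Step 1: Waiting gains a negligible amount.** Consider a feasible policy with $\mathrm{AoI}\le\frac32R+1$, and let $a=\mathrm{AoI}-E[L]$. By (1), $E[(L+Z)^2-2a(L+Z)]=0$. Since $Z\ge0$,

$$(L+Z)^2-2a(L+Z)\ge L^2-2aL-(a-L)_+^2 .$$

Hence $2aE[L]\ge E[L^2]-E[(a-L)_+^2]$.

By (16), $a\le R/2+O(1)$. Also $L=R+G+Y$, so $a-L\le O(1)-R/2-Y$. The bound $v_+^2\le C\,2^{v/2}$ and (14) give $E[(a-L)_+^2]=O(2^{-R/4})$. Therefore

$$\mathrm{AoI}\ge\tfrac32E[L]+\frac{\operatorname{Var}L}{2E[L]}-O(\delta^{1/4}).\tag{22}$$

**Step 2: Upper bound in (12).** Let $z=2G_0/(3R)$. For small $D$ we have $z\ge-1/4$. Set

$$Y_0=-\log_b\big(1+\min\{z,\tfrac13\}\big).$$

This tilts the ideal lengths, in the spirit of [5]. We have $|Y_0|\le1$ and $E[b^{-Y_0}]\le1+E[z]=1$, so Lemma 3 applies. Uniformly in $z\ge-1/4$,

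$$\beta Y_0=-z+\tfrac12z^2+O(|z|^3),\qquad \beta Y_0=-z+O(z^2),\qquad Y_0=O(|z|).$$

Use these for $E[Y_0]$, $E[G_0Y_0]$ and $E[Y_0^2]$ respectively. The result is

$$E[L]=R+\frac{2V}{9\beta R^2}+O(R^{-3}),\qquad \operatorname{Var}L=V-\frac{4V}{3\beta R}+O(R^{-2}).$$

Substituting in (3) gives the upper bound.

**Step 3: Lower bound in (12).** By Step 2, it suffices to consider policies with $\mathrm{AoI}\le\frac32R+(V+1)/(2R)$. For these, (16) and (22) give $E[Y]=O(1/R)$ and $\operatorname{Var}L=O(1)$. So replacing $E[L]$ by $R$ in the denominator of (22) costs $O(R^{-3})$. Moreover,

$$\operatorname{Var}L=\operatorname{Var}(G+Y)\ge V+2E[GY].$$

With $w=1+2G/(3R)$, and using (15) to replace $Y$ by $\hat Y$, we obtain

$$\mathrm{AoI}\ge\tfrac32R+\frac V{2R}+\tfrac32E[w\hat Y]-O(R^{-3}).\tag{23}$$

Here $E[w]=1$, and $w\ge\frac12$ for small $D$. Applying $\ln x\le x-1$ to $x=b^{-\hat Y}/w$ gives

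$$\beta w\hat Y\ge-w\ln w+w-b^{-\hat Y}.$$

For $w\ge\frac12$ we have $w\ln w=(w-1)+\frac12(w-1)^2+O(|w-1|^3)$. By (15), therefore,

$$\beta E[w\hat Y]\ge-\frac{2V}{9R^2}-O(R^{-3}).$$

Inserting this in (23) proves (12).

**Step 4: Integer lengths.** Use the integer construction of Section III-C with the present $n$. By (17), its $E[L]$ exceeds $R+\Phi_b$ by at most a negligible amount, and $\operatorname{Var}L=O(1)$. Together with (2), (3) and (16), this shows that the error in (10) is $O(1/R)$.

Now suppose $f(X)$ has no atoms, so that $E[L^\circ]=R+\Phi_b$. Fix a constant $C_1$ large enough that the constructed policy satisfies

$$\mathrm{AoI}\le\tfrac32(R+\Phi_b)+C_1/R .$$

Consider any feasible integer policy satisfying this inequality. By (16) and (22), $E[L-L^\circ]=O(1/R)$ and $\operatorname{Var}L=O(1)$. Hence $\|L-L^\circ\|_2=O(1)$.

By (9) and (15), $E[\gamma_b(\hat Y+s)]=O(1/R)$. If $\hat Y+W\ne L^\circ$, then $\hat Y+s\notin[0,1)$, and (6) gives $\gamma_b(\hat Y+s)\ge\frac15\operatorname{dist}(s-W,\mathbb Z)$. Also $P(\hat Y\ne Y)\le\|\hat Y-Y\|_2^2$. Markov's inequality now yields

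$$P(L\ne L^\circ)\le P\big(\operatorname{dist}(s-W,\mathbb Z)\le R^{-1/2}\big)+O(R^{-1/2}).$$

The law of $\log f(X)$ modulo one has no atoms, so it gives uniformly small mass to short arcs. Thus $P(L\ne L^\circ)\to0$, uniformly over these policies.

By Hölder's inequality,

$$|\operatorname{Cov}(L^\circ,L-L^\circ)|\le\|L^\circ-E[L^\circ]\|_4\,\|L-L^\circ\|_2\,P(L\ne L^\circ)^{1/4}=o(1).$$

So $\operatorname{Var}L\ge V_b(D)-o(1)$, and (22) with (16) gives the lower bound in (13).

For the constructed policy, $\|L-L^\circ\|_4\le\|W_0-W\|_4+2=O(1)$. Hence

$$\|L-L^\circ\|_2\le\|L-L^\circ\|_4\,P(L\ne L^\circ)^{1/4}=o(1).$$

So $\operatorname{Var}L=V_b(D)+o(1)$, and (3) gives the upper bound in (13). ∎
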